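# THE ORDER OF THE STEP SIZES IN A HYBRID ALGORITHM FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's hybrid algorithm for the multiple-sets split feasibility problem uses step sizes bounded away from zero. We show that when the step sizes tend to zero, convergence can depend on their order. Call a sequence $\{r_n\}\subset(0,1/4]$ universal if it gives strong convergence to the nearest solution of every consistent problem whose upper step size bound it respects. Consider problems between spaces $L_a$ and $L_b$ of dimension at least four, where $1<a,b<\infty$, and put $\gamma=\max\{a,2\}/\min\{a,b,2\}$. A null sequence is universal in every order if and only if it is universal in nonincreasing order, and this happens if and only if $\sum r_n^\gamma=\infty$. It is universal in some order if $\sum r_n^{\max\{1,\gamma-1\}}=\infty$, and for $\gamma\le2$ only then. No null sequence is universal for all smooth and uniformly convex spaces.

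**Keywords.** Split feasibility problem; Hybrid method; Metric projection; Step size; Rearrangement.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. Given nonempty closed convex sets $C_i\subseteq X$, $Q_i\subseteq Y$ and bounded linear operators $A_i:X\to Y$, the multiple-sets split feasibility problem (MSSFP) asks for a point of

$$\mathscr S=\{x\in X: x\in C_i,\ A_ix\in Q_i\ \text{ for } i=1,\dots,m\}.$$

It is consistent if $\mathscr S\neq\emptyset$. The Euclidean problem with $m=1$ is due to Censor and Elfving [4]. Byrne [3] solved it by the CQ algorithm, which Schöpfer, Schuster and Louis [9] carried over to Banach spaces.

Takahashi [10] and Wang [11] obtained strong convergence in Banach spaces by the hybrid method, which originates with Haugazeau [6]; see also [2]. Wang [12] then treated general $m$, assuming that

$$X\text{ is smooth and uniformly convex, and }Y\text{ is smooth, strictly convex and reflexive.}\tag{1.1}$$

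Write $J$ for duality mappings and $P$ for metric projections, and set

$$G(x)=\sum_{i=1}^m\big[J_X(x-P_{C_i}x)+A_i^*J_Y(A_ix-P_{Q_i}A_ix)\big].$$

Algorithm 4.1 of [12] can then be written as

$$\begin{cases}H_n=\{z\in X:\langle G(x_n),x_n-z\rangle\ge r_n\|G(x_n)\|^2\},\\ K_n=\{z\in X:\langle J_X(x_n-x_0),z-x_n\rangle\ge0\},\\ x_{n+1}=P_{H_n\cap K_n}(x_0).\end{cases}\tag{1.2}$$

Its convergence theorem requires $\inf_n r_n>0$. We ask how far this requirement can be relaxed. Put $L=m+\sum_i\|A_i\|^2$.

**Definition 1.1.** A sequence $\{r_n\}\subset(0,1/4]$ is *universal* for $(X,Y)$ if (1.2) converges strongly to $P_{\mathscr S}(x_0)$ for every $x_0$ and every consistent MSSFP with $L\sup_nr_n\le1$.

The number $1/4$ only serves to admit problems with $m=2$. The bound involving $L$ is discussed in Remark 2.1.

For iterations of Mann type, a positive lower bound on the steps can be replaced by the divergence of a series [8]. Such a condition is unaffected by rearrangement. Algorithm (1.2) behaves differently. Let $X=L_a$ and $Y=L_b$ have dimension at least four, where $1<a,b<\infty$, and put

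$$\gamma=\frac{\max\{a,2\}}{\min\{a,b,2\}}.\tag{1.3}$$

If $\gamma\le2$, we prove that null sequences in $(0,1/4]$ fall into three classes.

| Step sizes | Universal rearrangements |
|---|---|
| $\sum r_n^\gamma=\infty$ | all |
| $\sum r_n^\gamma<\infty$, $\sum r_n=\infty$ | some, but not the nonincreasing one |
| $\sum r_n<\infty$ | none |

For $\gamma>2$ the first and last rows remain true, and we prove the middle row with $\sum r_n^{\gamma-1}=\infty$ in place of $\sum r_n=\infty$ (Theorem 5.2).

For example, take $X=Y=L_a$. The steps $1/(n+4)$ are universal only for $a=2$, while a single rearrangement of them is universal for all $1<a\le4$. In the full generality of (1.1), the exact condition is $\limsup r_n>0$ (Theorem 5.3).

The closest earlier lower bounds that we know are those of Pang [7]. They concern the speed of Haugazeau's method in Euclidean space, in situations where it converges. Nonmonotone schedules containing long steps are known to accelerate gradient descent [1]. Here all steps are short, and their order decides whether a solution is found at all. To our knowledge, neither this phenomenon nor the criteria above have appeared in the literature.

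## 2. Preliminaries

We assume (1.1) throughout and write $J=J_X$. The moduli of convexity and smoothness are denoted by $\delta_X$ and $\rho_X$. Recall that a point $y$ of a closed convex set $C$ equals $P_Cx$ exactly when $\langle J(x-y),z-y\rangle\le0$ for all $z\in C$.

**Definition 2.1.** Let $1<p\le2\le q<\infty$.

1. $X$ is *$q$-uniformly convex* if $\delta_X(t)\ge ct^q$ on $[0,2]$ for some $c>0$.
2. $X$ is *$p$-uniformly smooth* if $\rho_X(t)\le Mt^p$ on $[0,\infty)$ for some $M$.
3. $X$ has *property* $(\Gamma)$ if, for some $M$, the inequality $\langle Jx,y-x\rangle\ge0$ implies $\langle Jy,y-x\rangle\le M(\|y\|^2-\|x\|^2)$.

The space $L_a$ is $\max\{a,2\}$-uniformly convex, and it is $p$-uniformly smooth for $1<p\le\min\{a,2\}$.

**Lemma 2.1.** [13] *Put $\Delta(x,y)=\frac12\|y\|^2-\frac12\|x\|^2-\langle Jx,y-x\rangle$, and let $x,y$ range over a bounded set. If $X$ is $q$-uniformly convex, then $\Delta(x,y)\ge c\|x-y\|^q$ for some $c>0$. If $X$ is $p$-uniformly smooth, then $\Delta(x,y)\le M\|x-y\|^p$ for some $M$.*

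Property $(\Gamma)$ and the next lemma are due to Ganichev and Kalton [5], who assume $\langle Jx,y-x\rangle=0$. We include the argument for the form used here.

**Lemma 2.2.** *For $1<a<\infty$, the space $L_a$ has property $(\Gamma)$.*

*Proof.* Write $\hat s=|s|^{a-1}\operatorname{sgn}s$. For some $M\ge1$ and all real $s,t$,

$$(\hat s-\hat t)(s-t)\le M\big(|s|^a-|t|^a-a\hat t(s-t)\big).$$

Indeed, by homogeneity it suffices to take $t=1$, and then the quotient of the two sides has finite limits as $s\to1$ and $s\to\pm\infty$.

Let $\langle Jx,y-x\rangle\ge0$ and $y\ne0$. Then $\|y\|\ge\|x\|$, and integration gives

$$\|y\|^{a-2}\langle Jy,y-x\rangle\le M(\|y\|^a-\|x\|^a)\le Ma\|y\|^{a-2}(\|y\|^2-\|x\|^2).\qquad\square$$

Define the convex function

$$f(x)=\frac12\sum_{i=1}^m\big[\operatorname{dist}(x,C_i)^2+\operatorname{dist}(A_ix,Q_i)^2\big].$$

It is Lipschitz on bounded sets and vanishes exactly on $\mathscr S$.

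**Lemma 2.3.** *The Gâteaux derivative of $f$ is $G$, and*

$$\|G(x)\|^2\le2Lf(x),\qquad \langle G(x),x-z\rangle\ge2f(x)\quad(z\in\mathscr S).\tag{2.1}$$

*If $X$ and $Y$ are $p$-uniformly smooth, then each bounded set has a constant $M$ such that, on that set,*

$$f(y)\le f(x)+\langle G(x),y-x\rangle+M\|y-x\|^p.\tag{2.2}$$

*Proof.* We have

$$f(y)\le\frac12\sum_i\big[\|y-P_{C_i}x\|^2+\|A_iy-P_{Q_i}A_ix\|^2\big].$$

At $y=x$ equality holds and the right side has derivative $G(x)$. Since $f$ is convex, it has the same derivative. Lemma 2.1 applied to the right side gives (2.2). The two parts of (2.1) follow from the Cauchy–Schwarz inequality and the characterization of metric projections. $\square$

**Remark 2.1.** By (2.1), $r_nL\le1$ ensures $\mathscr S\subseteq H_n$. The bound in [12] is $r_n\le(1+\max_i\|A_i\|^2)^{-1}$. It agrees with ours for $m=1$, but is too large for $m\ge2$. For instance, take $X=Y=\mathbb R$, $A_i=I$, $C_i=Q_i=[1,\infty)$, $x_0=0$ and $r_n=1/2$. Then $x_n=m$ for all $n\ge1$, whereas $P_{\mathscr S}(x_0)=1$.

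## 3. Reformulation as an averaging process

In this section and the next, the MSSFP is consistent and $0<r_n\le1/L$. After a translation we may take $x_0=0$. Put $x^*=P_{\mathscr S}(0)$, $R=\|x^*\|$ and

$$G_n=G(x_n),\qquad w_n=r_n\|G_n\|^2,\qquad g_n=\tfrac12(\|x_{n+1}\|^2-\|x_n\|^2).$$

We say that the algorithm *stalls* if $\sup_n\|x_n\|<R$. The first lemma is the usual argument for hybrid methods.

**Lemma 3.1.** *The iterates are well defined, $\mathscr S\subseteq H_n\cap K_n$, and $\|x_n\|\le\|x_{n+1}\|\le R$. If the algorithm does not stall, then $x_n\to x^*$. If it stalls, then $\inf f(x_n)>0$, $\inf\|G_n\|>0$ and $r_n\to0$.*

*Proof.* We have $\mathscr S\subseteq H_n$, $K_0=X$ and $H_n\cap K_n\subseteq K_{n+1}$. Moreover $x_n=P_{K_n}(0)$. The first assertion follows by induction.

The midpoints $(x_n+x_{n+1})/2$ and $(x_n+x^*)/2$ belong to $K_n$, so their norms are at least $\|x_n\|$. Uniform convexity gives $x_{n+1}-x_n\to0$, and it gives $x_n\to x^*$ if $\|x_n\|\to R$.

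If the algorithm stalls, then $f$ attains a positive minimum on the ball of radius $\sup\|x_n\|$. By (2.1), $\|G_n\|\ge f(x_n)/R$. Finally, $x_{n+1}\in H_n$ yields $r_n\|G_n\|\le\|x_{n+1}-x_n\|$. $\square$

For the rest of this section, **assume that the algorithm stalls**. The letters $c$ and $M$ denote positive constants which may depend on the run and may change from line to line. Thus $cr_n\le w_n\le Mr_n$ and $\sum g_n<\infty$. Also $x_n\notin H_n$, and in particular $x_1\neq0$.

The sets $H_n$ and $K_n$ are those on which the affine functions

$$\ell_n(z)=\langle G_n,x_n-z\rangle-w_n,\qquad \varphi_n(z)=\langle Jx_n,z-x_n\rangle$$

are nonnegative. It is a familiar idea that $K_n$ aggregates the earlier cuts (see [7, Section 2.1]). We need to keep track of the weights.

**Lemma 3.2.** *There are $n_0\ge1$ and numbers $\pi_n\in[c,M]$, $\lambda_n\in(0,1]$ such that, for $n\ge n_0$,*

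$$\pi_{n+1}\varphi_{n+1}=(1-\lambda_n)\pi_n\varphi_n+\lambda_n\ell_n,\tag{3.1}$$

$$g_n\le M\lambda_nr_n.\tag{3.2}$$

*If $X$ has property $(\Gamma)$, then $\sum\lambda_nw_n<\infty$.*

*Proof.* The optimality conditions for $x_{n+1}$ give $\alpha_n,\beta_n\ge0$ with

$$Jx_{n+1}=\alpha_nJx_n-\beta_nG_n,\qquad \alpha_n\varphi_n(x_{n+1})=\beta_n\ell_n(x_{n+1})=0.$$

Hence $\varphi_{n+1}=\alpha_n\varphi_n+\beta_n\ell_n$. We have $\beta_n>0$, since otherwise $x_{n+1}=P_{K_n}(0)=x_n\notin H_n$.

Choose $n_0\ge1$ with $r_nL\le1/2$ for $n\ge n_0-1$. For these $n$, (2.1) gives $\ell_n(x^*)\ge f(x_n)\ge c$. In particular $\varphi_{n_0}(x^*)>0$. Define

$$\pi_{n_0}=1,\qquad \pi_{n+1}=(\alpha_n/\pi_n+\beta_n)^{-1},\qquad \lambda_n=\pi_{n+1}\beta_n.$$

Then (3.1) holds. Its linear part shows that $\pi_n\|x_n\|$ is bounded, and its value at $x^*$ shows that $\pi_n\varphi_n(x^*)\ge c$. Thus $c\le\pi_n\le M$.

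Evaluating (3.1) at $x_n$, we find

$$\lambda_nw_n=\pi_{n+1}\langle Jx_{n+1},x_{n+1}-x_n\rangle.$$

The pairing on the right is at least $g_n$. Under $(\Gamma)$ it is at most $Mg_n$. $\square$

Now assume in addition that $X$ is $q$-uniformly convex and that $X,Y$ are $p$-uniformly smooth. Put $\gamma=q/p$. Let $y_n$ minimize $f$ on the ball $\{\|z\|\le\|x_n\|\}$, and set

$$h_n=f(x_n)-f(y_n)\in[0,M].$$

Shrinking $z$ radially into that ball shows that

$$f(z)\ge f(y_n)-M(\|z\|-\|x_n\|)_+\qquad(\|z\|\le R).\tag{3.3}$$

Since $\|x_{n+1}\|-\|x_n\|\le Mg_n$, it follows that

$$0\le f(y_n)-f(y_{n+1})\le Mg_n.\tag{3.4}$$

Define bounded sequences of averages by $\bar h_{n_0}=0$, $\bar w_{n_0}=2R^2$ and

$$\bar h_{n+1}=(1-\lambda_n)\bar h_n+\lambda_nh_n,\qquad \bar w_{n+1}=(1-\lambda_n)\bar w_n+\lambda_nw_n.\tag{3.5}$$

**Lemma 3.3.** *For $n\ge n_0$,*

$$h_{n+1}\le h_n-cr_n+Mg_n^{1/\gamma},\tag{3.6}$$

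$$\bar h_n+ch_n^q\le\bar w_n.\tag{3.7}$$

*Proof.* Since $x_{n+1}\in K_n$, Lemma 2.1 gives $c\|x_{n+1}-x_n\|^q\le g_n$. Since $x_{n+1}\in H_n$, (2.2) then gives $f(x_{n+1})\le f(x_n)-w_n+Mg_n^{1/\gamma}$. Together with (3.4), this proves (3.6).

For $n_0\le j<n$, convexity and (3.4) yield

$$\ell_j(y_n)\ge f(x_j)-f(y_n)-w_j\ge h_j-w_j.$$

Also $\varphi_{n_0}(y_n)\ge-2R^2$. Iterating (3.1) at the point $y_n$ gives $\pi_n\varphi_n(y_n)\ge\bar h_n-\bar w_n$. On the other hand, $\|y_n\|\le\|x_n\|$ and Lemma 2.1 imply $\varphi_n(y_n)\le-c\|x_n-y_n\|^q$. As $h_n\le M\|x_n-y_n\|$, (3.7) follows. $\square$

The next lemma limits the increase of $h_n$ over any number of steps.

**Lemma 3.4.** *If $\gamma>1$ and $n_0\le k<n$, then*

$$h_n-h_k\le M\Big(\sum_{j=k}^{n-1}\lambda_j\Big)^{1/(\gamma-1)}+M\sum_{j=k}^{n-1}g_j.$$

*Proof.* Denote the two sums by $\Lambda$ and $g$. Since $h_n$ is bounded, we may assume $\Lambda\le1$. Let $\delta$ be the diameter of $\{x_k,\dots,x_n\}$.

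Fix $k\le i<l\le n$. In this paragraph, sums and products run over $i\le j<l$. By (3.1),

$$\pi_lJx_l=(1-B)\pi_iJx_i-\sum\mu_jG_j,\qquad \mu_j\ge0,\quad \sum\mu_j=B=1-\prod(1-\lambda_j).\tag{3.8}$$

Here $\frac12\sum\lambda_j\le B\le\Lambda$. Put $g'=\sum g_j$. By (3.2), $g'\le MB$, so $\|x_l\|-\|x_i\|\le MB$. Taking norms in (3.8) therefore gives $(1-B)\pi_i\le\pi_l+MB$. By Lemma 2.1,

$$\langle Jx_i,x_l-x_i\rangle\le g',\qquad \langle Jx_l,x_l-x_i\rangle\ge g'+c\|x_l-x_i\|^q.$$

Pairing (3.8) with $x_l-x_i$, we obtain

$$\sum\mu_j\langle G_j,x_l-x_i\rangle\le MBg'-c\|x_l-x_i\|^q.$$

Convexity and (2.2), both applied at $x_j$, give $\langle G_j,x_l-x_i\rangle\ge f(x_l)-f(x_i)-M\delta^p$. Dividing by $B$, we conclude that

$$f(x_l)-f(x_i)\le M\delta^p+Mg-c\|x_l-x_i\|^q/\Lambda.$$

Now choose $i<l$ with $\|x_l-x_i\|=\delta$. Add this inequality for the pairs $(k,i)$, $(i,l)$ and $(l,n)$, omitting any pair of equal indices. The result is

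$$f(x_n)-f(x_k)\le M\delta^p-c\delta^q/\Lambda+Mg\le M\Lambda^{p/(q-p)}+Mg.$$

Since $p/(q-p)=1/(\gamma-1)$, the lemma follows from (3.4). $\square$

## 4. Convergence of the algorithm

We begin with a condition that works in every order. Its proof uses an upcrossing count of the kind familiar from martingale theory.

**Theorem 4.1.** *Let $X$ be $q$-uniformly convex with property $(\Gamma)$, and let $X,Y$ be $p$-uniformly smooth. If the MSSFP is consistent, $0<r_n\le1/L$ and $\sum r_n^{q/p}=\infty$, then (1.2) converges strongly to $P_{\mathscr S}(x_0)$.*

*Proof.* Suppose that the algorithm stalls. We show that $\sum r_n^\gamma<\infty$. For $\gamma=1$ this follows by summing (3.6), so let $\gamma>1$. All indices below are at least $n_0$.

Summing the second recursion in (3.5) and using Lemma 3.2, we get $\sum\lambda_n\bar w_n<\infty$. By (3.7), $\sum\lambda_n\bar h_n<\infty$. The first recursion in (3.5) now gives

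$$\sum\lambda_nh_n<\infty.\tag{4.1}$$

By (3.6), the upward increments $u_k=(h_{k+1}-h_k)_+$ satisfy $\sum u_k^\gamma<\infty$. We prove the same for the downward increments.

For $\varepsilon>0$, let $Z(\varepsilon)$ be the number of $n$ with $h_n-h_{n+1}\ge3\varepsilon$. Each such drop passes across a band $[l\varepsilon,(l+2)\varepsilon]$, where $l$ is an integer with $1\le l\le M/\varepsilon$. Between two drops across the same band there is an *ascent*. By this we mean a triple $(l,k,n)$ with $l\ge1$, $k<n$ and

$$h_k\le l\varepsilon,\qquad h_n\ge(l+2)\varepsilon,\qquad l\varepsilon<h_j<(l+2)\varepsilon\quad(k<j<n).$$

Thus $Z(\varepsilon)$ is at most $M/\varepsilon$ plus the number of ascents.

An ascent is determined by $l$ and $k$, and it satisfies $h_k\le l\varepsilon<h_{k+1}$. Hence an index $k$ with $u_k\ge\varepsilon$ starts at most $2u_k/\varepsilon$ ascents.

For an ascent with $u_k<\varepsilon$, we have $h_n-h_{k+1}\ge\varepsilon$. Lemma 3.4 then gives

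$$1\le M\sum_{k<j<n}\big(\varepsilon^{1-\gamma}\lambda_j+\varepsilon^{-1}g_j\big).$$

Every index $j$ in this sum has $h_j>\varepsilon$. It occurs for at most two ascents, because $h_j$ is interior to at most two bands. Altogether,

$$Z(\varepsilon)\le\frac M\varepsilon+\frac2\varepsilon\sum_{u_k\ge\varepsilon}u_k+M\varepsilon^{1-\gamma}\sum_{h_j>\varepsilon}\lambda_j.$$

Multiply by $\varepsilon^{\gamma-1}$ and integrate over $0<\varepsilon<\sup h_n$. By (4.1),

$$\sum(h_n-h_{n+1})_+^\gamma\le M\Big(1+\sum u_k^\gamma+\sum\lambda_jh_j\Big)<\infty.$$

Finally, (3.6) gives $cr_n\le(h_n-h_{n+1})_++Mg_n^{1/\gamma}$. Hence $\sum r_n^\gamma<\infty$, a contradiction. $\square$

We now make use of the order. A long run of very small steps makes $h_n$ small, and the next step must then increase $\|x_n\|$ efficiently.

**Definition 4.1.** Fix $\sigma\ge1$. An index $n$ is *$\varepsilon$-prepared* if, for some $k<n$,

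$$\varepsilon\ge r_k\ge r_{k+1}\ge\dots\ge r_{n-1}\qquad\text{and}\qquad\sum_{j=k}^{n-1}r_j^\sigma\ge\frac1\varepsilon.$$

**Theorem 4.2.** *Let $X$ be $q$-uniformly convex, let $X,Y$ be $p$-uniformly smooth, and let $\sigma\ge\max\{1,q/p-1\}$. Suppose that there are indices $n_1<n_2<\cdots$ such that $n_i$ is $2^{-i}$-prepared and $\sum_ir_{n_i}=\infty$. If the MSSFP is consistent and $0<r_n\le1/L$, then (1.2) converges strongly to $P_{\mathscr S}(x_0)$.*

*Proof.* Suppose that the algorithm stalls. Let $n$ be $\varepsilon$-prepared, with $k$ as in Definition 4.1. For small $\varepsilon$ we have $k\ge n_0$. By (3.6), (3.2) and Young's inequality,

$$cr_j\le h_j-h_{j+1}+M\lambda_jr_j^{2-\gamma}.$$

Multiply by $r_j^{\sigma-1}$, which is nonincreasing for $k\le j<n$, and sum by parts. Since $r_j\le1$ and $\sigma+1-\gamma\ge0$, we obtain

$$\frac c\varepsilon\le h_k+M\sum_{j=k}^{n-1}\lambda_j.$$

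For small $\varepsilon$, the last sum is therefore at least $c/\varepsilon$. By (3.5),

$$\bar w_n\le e^{-c/\varepsilon}\bar w_k+M\varepsilon\le M\varepsilon,$$

and (3.7) gives $h_n\le M\varepsilon^{1/q}$.

For $s\in(0,1]$ put $z=x_n+s(x_{n+1}-x_n)$. By (3.3) and (2.2),

$$f(y_n)-Msg_n\le f(z)\le f(x_n)-sw_n+Ms^p.$$

Thus $w_n\le h_n/s+Ms^{p-1}+Mg_n$. The choice $s=\varepsilon^{1/(pq)}$ yields

$$r_n\le M\big(\varepsilon^{(p-1)/(pq)}+g_n\big).$$

Applied to $n=n_i$ and $\varepsilon=2^{-i}$ for all large $i$, this gives $\sum r_{n_i}<\infty$, a contradiction. $\square$

**Corollary 4.1.** *Let $\sigma\ge1$, and let $\{r_n\}\subset(0,1/4]$ be a null sequence with $\sum r_n^\sigma=\infty$. A single rearrangement of it is universal for all pairs $(X,Y)$ as in Theorem 4.2 with $q/p\le\sigma+1$.*

*Proof.* We may assume that $\{r_n\}$ is nonincreasing. Then $\sum r_{2n}^\sigma=\sum r_{2n+1}=\infty$. List $r_0,r_2,r_4,\dots$ in order, and insert $r_1,r_3,r_5,\dots$ one at a time. Before the $i$th insertion, list enough further even terms to make the next position $2^{-i}$-prepared. Theorem 4.2 applies. $\square$

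## 5. Counterexamples

We construct orbits that zigzag across a line and make only summable progress along it.

Write points of $\mathbb R^2$ as $x=(\xi,\eta)$, and put $e=(1,0)$. Call a norm on $\mathbb R^2$ *admissible* if it is smooth, strictly convex, invariant under sign changes of the coordinates, and equal to one at $e$. Its duality mapping sends $(1,t)$ to a positive multiple of $(1,\chi(t))$. The *slope function* $\chi$ is odd, continuous and strictly increasing.

Let $\|\cdot\|$ and $|\cdot|$ be admissible norms with slope functions $\chi$ and $\psi$. Fix $\nu>0$ and define

$$F_\tau(x)=\tfrac12|x-e|^2+\tfrac\nu2(\tau-\xi-\eta)_+^2,\qquad 0\le\tau\le\tfrac12.$$

By the *planar run* we mean (1.2) in $(\mathbb R^2,\|\cdot\|)$ with $x_0=0$, $G=\nabla F_\tau$ and positive steps $s_n\to0$. We assume that, for all $n$ and $\tau$,

$$s_n\|\nabla F_\tau(x)\|_*^2<2F_\tau(x)\qquad(x\ne e).\tag{5.1}$$

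**Lemma 5.1.** *Suppose either that $\sum s_n<\infty$, or that there are $\theta\in(0,1/2]$ and positive numbers $\kappa_n\to0$ with the following properties:*

*(a) $\chi(\theta t)\le\psi(t)$ for small $t>0$;*

*(b) $\kappa_n\psi(\kappa_n)\ge2s_n$ for large $n$;*

*(c) the numbers $\zeta_n=(\kappa_n+\kappa_{n+1})\big(\chi(\theta\kappa_n)+\chi(\theta\kappa_{n+1})\big)$ are summable, and $\zeta_n<s_n/2$ for large $n$.*

*Then, for some $\tau$, the planar run converges to a point different from $e$.*

*Proof.* **Step 1: the two kinds of step.** We have $\langle\nabla F_\tau(x),x-e\rangle\ge2F_\tau(x)$. By (5.1), $e$ is interior to $H_n$ whenever $x_n\neq e$. Inductively, $e\in K_n$ and $\|x_n\|<1$, because the points of $[x_n,e)$ near $e$ belong to $H_n\cap K_n$. The sets $H_n$ and $K_n$ have a common interior point, so each iterate depends continuously on $\tau$.

Write $x_n=(\xi_n,\eta_n)$, $D_n=1-\xi_n>0$ and $t_n=\eta_n/D_n$. Call step $n$ *free* if $x_{n+1}$ is interior to $K_n$.

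For $\tau=0$, all steps are free, $t_n=0$ and $D_{n+1}=(1-s_n)D_n$. This settles the case $\sum s_n<\infty$. Assume from now on that $\sum s_n=\infty$, so that $x_n\to e$ when $\tau=0$.

If $\xi_n>0$ and $\xi_n+\eta_n\ge\tau$, then

$$H_n=\{(\xi-\xi_n)-v(\eta-\eta_n)\ge s_nD_nd(t_n)\},\qquad K_n=\{(\xi-\xi_n)+u(\eta-\eta_n)\ge0\}.$$

Here $u=\chi(\eta_n/\xi_n)$, $v=\psi(t_n)$, and $d$ is a positive, even, continuous function with $d(0)=1$ that depends only on the two norms.

The point $x_{n+1}$ lies on the boundary of $H_n$. After a free step, $Jx_{n+1}$ is a positive multiple of $(1,-v)$, so

$$\chi(\eta_{n+1}/\xi_{n+1})=-\psi(t_n).\tag{5.2}$$

If the step is not free, then $t_n\ne0$ and $x_{n+1}$ is the *corner*, the point where the two boundary lines meet. For any $t_n\neq0$, denote the quantities belonging to the corner by primes. Solving the two linear equations gives

$$D'=D_n(1-uT),\qquad t'=(t_n-T)\frac{D_n}{D'},\qquad T=\frac{s_nd(t_n)}{u+v}.\tag{5.3}$$

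**Step 2: estimates near the axis.** Choose $n_0\ge2$ so that $\|x_{n_0}\|>1-\theta/4$ for $\tau=0$, and so that the following hold for $n\ge n_0$:

- the inequalities in (b) and (c) are valid, and $s_n\le1/4$;
- $\kappa_n\le1$ and $\kappa_n\|(0,1)\|\le1/2$;
- (a) is valid and $1/2\le d(t)\le2$ for $0\le t\le\kappa_n$.

By continuity, there is $\tau_0\in(0,1/2]$ such that the following hold for all $\tau\in[0,\tau_0]$:

- $\|x_{n_0}\|>1-\theta/4$;
- for $1\le n<n_0$, we have $\xi_n>0$ and $\xi_n+\eta_n>\tau$, and step $n$ is free.

We consider only these $\tau$. If $\tau>0$, then $\eta_1\neq0$, because $Jx_1$ is a positive multiple of $(1+\nu\tau,\nu\tau)$. By (5.2), $t_{n_0}\neq0$.

For $n\ge n_0$, call $x_n$ *central* if $|t_n|\le\kappa_n$. In that case

$$1-\theta/4<\|x_n\|\le1-D_n/2.$$

Hence $D_n<\theta/2$, $\xi_n+\eta_n\ge1/2\ge\tau$ and $|\eta_n|/\xi_n\le\theta|t_n|$. In particular, the formulas of Step 1 apply. If also $t_n\ne0$, then $0<uT\le1/2$, so $D_n/2\le D'\le D_n$.

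Suppose that $x_n$ is central, $t_n\neq0$ and $|t'|\le\kappa_{n+1}$. Put $u'=\chi(\eta'/\xi')$. By (5.3), $|T|\le\kappa_n+\kappa_{n+1}$. Therefore (c) gives

$$|u|+|v|\ge\frac{s_n}{2(\kappa_n+\kappa_{n+1})}>\chi(\theta\kappa_n)+\chi(\theta\kappa_{n+1})\ge|u|+|u'|.$$

Since also $uT\le\zeta_n$, we have

$$|u'|<|v|,\qquad (1-\zeta_n)D_n\le D'\le D_n.\tag{5.4}$$

**Step 3: $|t_N|\ge\kappa_N$ for some $N\ge n_0$ and some $\tau$.** Suppose not. Then all iterates from $n_0$ on are central, for every $\tau$. By (5.4), a step $n\ge n_0$ is free if and only if (5.2) holds. The set of $\tau$ for which it is free is thus open and closed in $[0,\tau_0]$, and it contains $0$. So all steps are free, and

$$\psi(|t_n|)\le\chi(\theta|t_{n+1}|)\le\psi(|t_{n+1}|).$$

For $\tau=\tau_0$ this gives $\kappa_n\ge|t_n|\ge|t_{n_0}|>0$, contradicting $\kappa_n\to0$.

**Step 4: choice of $\tau$.** We construct nested compact intervals $I_n$, $n\ge N$, such that $x_n$ is central on $I_n$ and $|t_n|$ takes both values $0$ and $\kappa_n$ there. Let $I_N$ run from $0$ to the first $\tau$ with $|t_N|=\kappa_N$.

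Given $I_n$, take a subinterval with $|t_n|=\kappa_n$ at one end, $t_n=0$ at the other, and $t_n\neq0$ in between. By the symmetry of the formulas, we may assume $t_n\ge0$ on it.

Where $t_n>0$, the function $t'$ in (5.3) is continuous. It tends to $-\infty$ as $t_n\to0$. At the end where $t_n=\kappa_n$ it is nonnegative, because (b) gives $T\le2s_n/\psi(\kappa_n)\le\kappa_n$. Hence there is a compact subinterval $I_{n+1}$ on which $t_n>0$ and the range of $t'$ is exactly $[-\kappa_{n+1},0]$.

On $I_{n+1}$, (5.4) gives $-v<u'\le0<u$. So $(1,u')$ is a convex combination of the inner normals $(1,-v)$ and $(1,u)$. The corner therefore satisfies the optimality conditions and equals $x_{n+1}$. This completes the induction.

Take $\tau\in\bigcap I_n$. Then $t_n\to0$. By (5.4), $D_n$ decreases for $n\ge N$ to a limit that is at least $D_N\prod_{n\ge N}(1-\zeta_n)>0$. $\square$

To transfer the planar run to $X$, suppose that a plane $E\subseteq X$ is the range of a projection $\Pi$ of norm one. Suppose also that $G(x)$ vanishes on $\ker\Pi$ for $x\in E$, and that $f|_E=c_0F_\tau$ with $c_0>0$.

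By smoothness, $Jx$ also vanishes on $\ker\Pi$ for $x\in E$. Restriction to $E$ preserves the norms of these functionals. Thus, if $x_n\in E$, the set $H_n\cap K_n$ is the preimage under $\Pi$ of the corresponding planar set, and its point of least norm lies in $E$. Consequently, *the run of (1.2) from $0$ is the planar run with $s_n=c_0r_n$.* If $r_nL<1$, then (5.1) follows from (2.1). The only solution of the MSSFP in $E$ is $e$.

**Theorem 5.1.** *Let $X=L_a$ and $Y=L_b$ have dimension at least four, where $1<a,b<\infty$, and let $\gamma$ be given by (1.3). Suppose that $\{r_n\}\subset(0,1/4]$ satisfies either $\sum r_n<\infty$, or*

$$\sum r_n^\gamma<\infty\qquad\text{and}\qquad r_{n+1}^\gamma=O(r_n).$$

*Then there is a consistent MSSFP with $m\le2$ and $L\le3$ for which (1.2), started at $0$, converges to a point outside $\mathscr S$.*

*Proof.* Put $q=\max\{a,2\}$ and $p=\min\{a,b,2\}$. The norms

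$$N_a(\xi,\eta)=(|\xi|^a+|\eta|^a)^{1/a},\qquad N_a^\circ(\xi,\eta)=\big(\tfrac12|\xi+\eta|^a+\tfrac12|\xi-\eta|^a\big)^{1/a}$$

are admissible, and both define spaces isometric to $\ell_a^2$. For $t>0$, the slope function of $N_a$ is $t^{a-1}$. That of $N_a^\circ$ is asymptotic to $(a-1)t$ as $t\to0$. Recall that the span of finitely many disjointly supported functions in $L_a$ is the range of a projection of norm one.

We first realize a planar run with

$$\chi(t)\le Mt^{q-1},\qquad \psi(t)\ge t^{p-1}/M\qquad\text{for small }t>0.\tag{5.5}$$

*Case 1: $a\ge\min\{b,2\}$.* Let $\Pi$ be a projection of norm one onto a copy $E$ of $\ell_a^2$. Choose coordinates on $E$ in which the norm is $N_a$ if $a\ge2$, and $N_a^\circ$ otherwise. Choose a linear map $V:E\to Y$ such that $|x|:=\|Vx\|$ is $N_b$ if $b\le2$, and $N_b^\circ$ otherwise. Take $m=1$ and

$$C_1=\Pi^{-1}\{\xi+\eta\ge\tau\},\qquad A_1=\varepsilon V\Pi,\qquad Q_1=\{\varepsilon Ve\},\tag{5.6}$$

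where $\varepsilon>0$ is such that $\|A_1\|\le1$. Then $f=\varepsilon^2F_\tau\circ\Pi$ for a suitable $\nu$, and (5.5) holds.

*Case 2: $a<\min\{b,2\}$.* Here $p=a$ and $q=2$. Let $(z_1,\dots,z_4)$ be the image of $x$ under a projection of norm one onto a copy of $\ell_a^4$. Put $\beta=4^{-1/a}$ and

$$E=\{\beta(\xi+\eta,\ \xi-\eta,\ \xi+\eta,\ \xi-\eta)\}.$$

The norm on $E$ is $N_a^\circ$. Averaging $(z_1,z_2)$ with $(z_3,z_4)$ defines a projection $\Pi$ of norm one onto $E$. Fix a unit vector $y\in Y$, and take $m=2$ with

$$C_1=\{z_1+z_2=2\beta,\ z_3=z_4\},\qquad C_2=\{z_3+z_4=2\beta,\ z_1=z_2\},$$

$$A_1x=\tfrac12(z_1+z_3)y,\qquad Q_1=\{sy:s\ge\beta\tau\},\qquad A_2=0,\qquad Q_2=Y.$$

The function $f$ depends only on $z$ and is invariant under the exchange of the two pairs of coordinates. Hence $G(x)$ vanishes on $\ker\Pi$ for $x\in E$. Moreover,

$$\operatorname{dist}(x,C_1)^a=2^{1-a}\big(|z_1+z_2-2\beta|^a+|z_3-z_4|^a\big),$$

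which equals $\frac12N_a(x-e)^a$ on $E$. The same holds on $E$ for $C_2$. Thus $f|_E=2^{1-2/a}F_\tau$ with $|\cdot|=N_a$ and a suitable $\nu$. Again (5.5) holds.

In both cases $L\le3$, so $r_nL<1$. If $\sum r_n<\infty$, Lemma 5.1 applies at once. Otherwise take $\kappa_n=(2Ms_n)^{1/p}$, with $M$ from (5.5). This gives (b). For large $n$,

$$\zeta_n\le M'\theta^{q-1}(s_n^\gamma+s_{n+1}^\gamma),$$

with $M'$ independent of $\theta$. Hence (a) and (c) hold for small $\theta$, and Lemma 5.1 applies. $\square$

We can now state the main result.

**Theorem 5.2.** *Let $X=L_a$ and $Y=L_b$ have dimension at least four, where $1<a,b<\infty$. Let $\gamma$ be given by (1.3), and let $\{r_n\}\subset(0,1/4]$ tend to zero.*

1. *The following are equivalent: every rearrangement of $\{r_n\}$ is universal; the nonincreasing rearrangement is universal; $\sum r_n^\gamma=\infty$.*
2. *Some rearrangement is universal if $\sum r_n^{\max\{1,\gamma-1\}}=\infty$, and none is if $\sum r_n<\infty$. In particular, for $\gamma\le2$ a universal rearrangement exists if and only if $\sum r_n=\infty$.*
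3. *If $\{r_n\}$ is universal and $\sum r_n^\gamma<\infty$, then $\sup_n r_{n+1}^\gamma/r_n=\infty$.*

*Proof.* Take $q=\max\{a,2\}$ and $p=\min\{a,b,2\}$. A nonincreasing sequence satisfies $r_{n+1}^\gamma\le r_n$, so (1) follows from Lemma 2.2 and Theorems 4.1 and 5.1. Assertions (2) and (3) follow from Corollary 4.1 and Theorem 5.1. $\square$

Finally, we return to the whole class of spaces considered in [12].

**Theorem 5.3.** *A sequence $\{r_n\}\subset(0,1/4]$ is universal for all pairs satisfying (1.1) if and only if $\limsup r_n>0$. If $r_n\to0$, there is a counterexample with $m=1$, $\dim X=2$ and $Y$ the Euclidean plane.*

*Proof.* Sufficiency is contained in Lemma 3.1. Let $r_n\to0$. Put

$$s_n=r_n/9,\qquad \kappa_n=\sqrt{2s_n}<\tfrac14,\qquad \varepsilon_n=\tfrac18\min\{2^{-n},s_n,s_{n-1}\},$$

where $s_{-1}=1$. For $t>0$ define

$$\beta(t)=\min\big(\{1\}\cup\{\varepsilon_n:\kappa_n\ge t\}\big),\qquad \omega(t)=\int_0^t\beta(s)\,ds.$$

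The function $\beta$ is positive and nondecreasing, and it equals one on $[1,\infty)$. Hence $\omega$ is continuous and strictly increasing, with $t-1\le\omega(t)\le t$ and $\omega(\kappa_n)\le\varepsilon_n$.

Let $X$ be $\mathbb R^2$ with unit ball

$$\Big\{(\xi,\eta):\ \xi^2+2\int_0^{|\eta|}\omega(s)\,ds\le1\Big\}.$$

This norm is admissible, and therefore uniformly convex by compactness. Its unit ball lies in $[-1,1]\times[-2,2]$. At a boundary point $(\xi,t\xi)$ with $\xi>0$ and $0\le t\le1$, we have $1/2\le\xi\le1$. Thus

$$\chi(t)=\omega(t\xi)/\xi\le\min\{t,2\omega(t)\}.$$

Use the problem (5.6) with $\Pi=V=I$ and $\varepsilon=1/3$. Then $L\le2$, the planar steps are $s_n$, and $\psi(t)=t$. Conditions (a) and (b) hold with $\theta=1/2$. Condition (c) holds because $\zeta_n\le\varepsilon_n+\varepsilon_{n+1}\le s_n/4$. Lemma 5.1 completes the proof. $\square$

**Remark 5.1.** For every pair in Theorem 5.2 with $\gamma>1$, some sequence is universal in one order and fails in another. Universality for such a pair therefore cannot be characterized by the divergence of $\sum\Phi(r_n)$ for any function $\Phi\ge0$.

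**Remark 5.2.** The counterexamples are worst-case statements, since the parameter $\tau$ is chosen after the step sizes. One case of the rearrangement problem is left open. If $\gamma>2$ and $\sum r_n^{\gamma-1}<\infty=\sum r_n$, we do not know whether a universal rearrangement exists. This includes the harmonic steps for $X=Y=L_a$ with $a>4$.

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule, J. ACM 72 (2025).

[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248–264.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[4] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

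[5] M. Ganichev, N.J. Kalton, Convergence of the weak dual greedy algorithm in $L_p$-spaces, J. Approx. Theory 124 (2003), 89–95.

[6] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[7] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[8] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274–276.

[9] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24 (2008), 055008.

[10] W. Takahashi, The split feasibility problem in Banach spaces, J. Nonlinear Convex Anal. 15 (2014), 1349–1355.

[11] F. Wang, Strong convergence of two algorithms for the split feasibility problem in Banach spaces, Optimization 67 (2018), 1649–1660.

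[12] F. Wang, Iterative algorithms for a multiple-sets split feasibility problem in Banach spaces, Appl. Set-Valued Anal. Optim. 2 (2020), 285–293.

[13] Z.B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl. 157 (1991), 189–210.
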